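# Counting Seed-sign Votes: The Exponential Cost of Byzantine Clients for Strongly Convex Losses with a Common Minimizer

Claude

*Autonomous unpublished manuscript*

## Abstract

*FeedSign* trains a federated model by counting one-bit votes on directional derivatives. We ask how much Byzantine resilience any parameter server (PS) can obtain from such counts. The honest losses on $\mathbb R^d$ are strongly convex with condition number $\kappa$ and share a minimizer. A fraction $b\le0.49$ of the clients are omniscient attackers, and both $d$ and the number of clients exceed $\kappa$ by a logarithmic factor. Once $b^2\kappa$ exceeds a constant, we prove that reaching accuracy $\epsilon$ requires $d\log(1/\epsilon)\,e^{\Omega(b^2\kappa)}$ steps, for every adaptive choice of query points, directions and one-bit quantizers. We also construct a protocol, with unrestricted computation, that matches this bound up to a factor $\mathcal O(\log^4\kappa)$ in the exponent and a factor $\log\log(1/\epsilon)$ outside it. A PS that sees who cast each vote needs only a number of steps nearly linear in $\kappa$ when the attackers are fixed. With fresh batches and attackers redrawn at every step, the exponential lower bound holds for that PS as well.

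## 1. Introduction

Communication is a central obstacle to federated fine-tuning of large models. Shared random seeds remove most of it, since a client needs to report only the derivative of its loss along a direction that everyone can regenerate. *FeedSign* (Cai et al., 2025) keeps just the sign of that derivative, and the PS moves the model according to the majority.

Its authors also propose the vote as a defense against Byzantine clients. In their Theorem 3.11, attacks affect the rate only through a factor $1-2p$, where $p$ bounds the probability of a reversed sign uniformly over directions. However, for a direction nearly orthogonal to the gradient, honest clients can be almost evenly split. A uniform bound then says little about the true cost of an attack.

One could try to improve the method with a supermajority rule, dithering, better directions, or a PS with memory. All of these still rely on the **tally**, the sum of the votes. The tally is also all that a PS receives when the votes are summed by secure aggregation or over the air. We bound what this entire design space can achieve. Under the assumptions in the abstract, our contributions are as follows:

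1. We prove that for $b\ge C/\sqrt\kappa$, **every tally protocol** needs $d\log(1/\epsilon)\,e^{\Omega(b^2\kappa)}$ steps. The hard losses are noiseless quadratics whose average has condition number at most $3$.
2. We show that **the exponent $b^2\kappa$ is correct up to logarithmic factors** for every such $b\le0.49$. Thus the attackers cannot force an error floor. For $b\le1/(4\sqrt\kappa)$, a simple rule needs only $\mathcal O(d\kappa\log(1/\epsilon))$ steps.
3. We determine when **voter identities** help. They remove the exponential factor against a fixed set of attackers. They do not remove it when clients draw i.i.d. batches and each is Byzantine with probability $b$ at each step.

## 2. Related Works

### 2.1. One-bit Voting

The fault tolerance of coordinatewise majority vote was analyzed by Bernstein et al. (2019), and for omniscient attackers by Mengoli et al. (2025). Paz et al. (2026) show that majority has the best robustness coefficient among deterministic binary aggregators. That coefficient concerns a single aggregation, whereas we bound entire adaptive protocols. Tally-only access arises in secure aggregation (Bonawitz et al., 2017) and in over-the-air voting (Yang et al., 2023; Cai et al., 2026).

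### 2.2. Data Heterogeneity and Byzantine Attacks

Under redundancy, Gupta and Vaidya (2019) obtain exact convergence for Byzantine fractions of order $1/\kappa$. Zuo et al. (2025) average normalized gradients and tolerate a fraction determined by the angles of the honest gradients. Our easy regime, Theorem 3.6(a), is a one-bit version of their idea.

On the negative side, Karimireddy et al. (2021) prove an error floor for permutation-invariant methods under additive noise. Allouah et al. (2023) prove error floors and a breakdown point under gradient dissimilarity, and Shi et al. (2025) give polynomial query lower bounds. Our problem has no error floor, and its difficulty lies entirely in the number of steps.

### 2.3. Comparison Oracles and Statistical Queries

Richtárik and Mahran (2026) give near-optimal smooth convex optimization from comparisons, including replies that are correct with a fixed probability above $1/2$. An attacked tally has no such margin. It resembles a statistical query with tolerance of order $b$, and the mean-estimation bounds of Feldman et al. (2015) suggest a change of behavior near $b=1/\sqrt\kappa$.

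Hiding a random direction inside an oracle's tolerance is a classical technique (Nemirovsky and Yudin, 1983; Singer and Vondrák, 2015). Here its usual union bound would give only $e^{\Omega(b^2\kappa)}$ steps, which is less than $d$ for a large model. Our lower bound shows that this factor *multiplies* $d\log(1/\epsilon)$. It uses convex uncertainty sets, as resisting oracles do (e.g., Kerger, 2026), and the principle that predictable answers leak little information (Roth and Roughgarden, 2010). We know of no earlier result giving this product, or a protocol with a nearly matching exponent.

## 3. From Majority Vote to Arbitrary Tally Protocols

### 3.1. Protocol Design

There are $K$ clients, of which a fixed set of $f=bK$ are Byzantine and $n=K-f$ are honest.

**Definition 3.1 (Client Vote).** At step $t$, the PS announces a point $w_t$, a nonzero direction $z_t$, and quantizers $\phi_{t,k}:\mathbb R\to[-1,1]$. Honest client $k$ computes
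$$p_k=\langle z_t,\nabla\mathcal L_k(w_t)\rangle$$
and uses fresh coins to send a bit in $\{-1,1\}$ with mean $\phi_{t,k}(p_k)$. Byzantine clients send arbitrary bits. They know the losses, the history and the current honest votes, but not future coins.

**Definition 3.2 (Tally Protocol).** In a tally protocol, the PS observes only the sum $S_t$ of the $K$ bits. It knows the problem parameters and has unrestricted memory, randomness, computation and downlink. A *labeled* protocol observes each client's bit separately.

**Remark 3.3.** *FeedSign* and its differentially private variant are tally protocols with Gaussian directions and $\phi=\operatorname{Sign}$. The projection $p_k$ is the small-perturbation limit of their two-point estimate. For quadratics the two are equal, so our lower bounds hold at every perturbation scale.

### 3.2. Convergence Analysis

**Assumption 3.4 (Common Minimizer).** Every honest loss is $1$-strongly convex and $\kappa$-smooth on $\mathbb R^d$. All have the same minimizer $w^*$, and $\|w^*\|\le1$.

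The origin represents the pre-trained checkpoint. Honest clients agree on the best model and differ only in curvature.

**Assumption 3.5 (Large System).** We have $0<\epsilon\le1/100$ and, with $\ell=\log(1/\epsilon)$,
$$\min\{d,K\}\ge C_0\,\kappa\log(d\ell),$$
where $C_0$ is a sufficiently large absolute constant.

Let $T^*$ be the least number of steps in which some tally protocol outputs a point within distance $\epsilon$ of $w^*$, with probability at least $2/3$, for every instance and attack. Throughout, $C$ denotes a large absolute constant that may change between occurrences.

**Theorem 3.6 (Step Complexity of Tally Protocols).** Suppose Assumptions 3.4 and 3.5 hold and $b\le0.49$.

(a) If $b\le1/(4\sqrt\kappa)$, then $T^*\le Cd\kappa\ell$.

(b) If $b\ge1/(4\sqrt\kappa)$, then
$$T^*\le d\,\ell\log\ell\cdot\exp\!\Big(C\min\big\{b^2\kappa\log^4(2\kappa),\ \kappa\log(2\kappa)\big\}\Big).$$

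(c) If $b\ge C/\sqrt\kappa$, then
$$T^*\ge d\,\ell\cdot\exp(b^2\kappa/C).$$

The upper bounds use only sign votes. The lower bound holds already for quadratics whose average has condition number at most $3$.

**Proposition 3.7 (Labeled Votes, Fixed Attackers).** Under Assumptions 3.4 and 3.5, for every $b<1/2$, a labeled protocol achieves the same guarantee in $Cd\kappa\log(2\kappa)\,\ell\log\ell$ steps.

**Theorem 3.8 (Labeled Votes, Redrawn Attackers).** Suppose instead that, at each step, every client draws a fresh loss from one common distribution over losses satisfying Assumption 3.4. Suppose also that each client is independently Byzantine at that step with probability $b$, where $C/\sqrt\kappa\le b<1/2$. If $\epsilon\le1/100$ and $d\ge C_0\kappa\log(d\ell)$, then for every $K$, every labeled protocol needs at least $d\ell\exp(b^2\kappa/C)$ steps in the worst case.

**Remark 3.9. Byzantine Resilience.** A tally protocol with $d\ell\,\mathrm{poly}(\kappa)$ steps can tolerate a fraction $1/(4\sqrt\kappa)$ of attackers. None can tolerate more than $\mathcal O(\sqrt{\log(2\kappa)/\kappa})$. For a constant fraction, the exponent in the optimal cost lies between $\Omega(\kappa)$ and $\mathcal O(\kappa\log\kappa)$.

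**Remark 3.10. Data Heterogeneity.** The hard Hessians $H_k$ and their average $\bar H$ satisfy
$$\tfrac1n\textstyle\sum_k\|H_kx\|^2\le\kappa\,x^\top\bar Hx\le\kappa\|\bar Hx\|^2.$$
They therefore meet the heterogeneity condition of Cai et al. (2025) with $c_h=\kappa$ and $\sigma_h=0$. The effective rank of $\bar H$ is of order $d$.

## 4. Discussions

**Secret Ballots Have an Exponential Price.** Theorem 3.6(c) and Proposition 3.7 concern the same losses, attackers and one-bit messages. The only difference is whether the PS sees the bits or their sum.

**Identical Data Do Not Remove the Cost.** Cai et al. (2025) model attacks by a per-step probability of being Byzantine. Theorem 3.8 uses this model, with attackers who choose their bits strategically. Its hard population loss is an isotropic quadratic, and its attackers never look at the current honest votes.

**Scope.** The constants are large, so the results make no numerical prediction for experiments with $5$ or $25$ clients. The lower bounds concern the voting interface of Definition 3.1. They do not cover local training or private client state, such as error feedback. The upper bounds require a common minimizer, and the protocol for part (b) is not computationally efficient.

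## 5. Conclusion

For large systems with strongly convex losses and a common minimizer, the cost of attacking a vote count is governed by $b^2\kappa$. When this quantity is large, no choice of directions, quantizers or server rule avoids an exponential slowdown. Sign votes attain the best exponent up to logarithmic factors. Removing those factors remains open.

## A. Proof Sketch

**Lower bound.** Random curvature blurs each honest projection. The attackers can then conceal any component of $w^*$ that lies within about $b\sqrt\kappa$ standard deviations of its conditional mean. They answer according to a coarse slab containing $w^*$. Slabs keep the conditional distribution strongly log-concave, so each step leaks only $e^{-\Omega(b^2\kappa)}$ bits. Reducing the distance by a constant factor requires order $d$ bits.

**Upper bound.** The PS fits a list of gradient directions to the tallies. For small $b$, either the mean of the list is a descent direction, or some members have correlation about $1/(b\sqrt\kappa)$ with the direction to $w^*$. Progress in the second case requires a lucky guess, but only about $b^2\kappa$ guesses are needed. For large $b$, a zero-sum game among the possible explanations supplies the guesses. Pairwise votes then select a successful trial.

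## B. Proofs

Besides Hoeffding's inequality, we use three standard facts.

**(F1)** A standard Gaussian $m\times d$ matrix has operator norm at most $\sqrt m+2\sqrt d$, except with probability $e^{-d/2}$ (Davidson and Szarek, 2001).

**(F2)** Let $X$ be a standard Gaussian vector conditioned on a convex set of positive measure. If $g$ is $L$-Lipschitz, then $\Pr(g(X)-\mathbb Eg(X)\ge y)\le e^{-y^2/(2L^2)}$ for $y\ge0$. Indeed, $X$ is a $1$-Lipschitz image of a standard Gaussian (Caffarelli, 2000).

**(F3)** Let $P_N$ be the empirical measure of $N$ independent samples from a distribution $P$ on $\mathbb R^d$, and let $W\in L^2(P)$. With $A$ ranging over intersections of at most two halfspaces,
$$\mathbb E\sup_A|P_N(W1_A)-P(W1_A)|\le C\|W\|_{L^2(P)}\sqrt{d/N}.$$
This is the maximal inequality for a class of VC dimension $\mathcal O(d)$ (van der Vaart and Wellner, 1996, Theorems 2.6.4 and 2.14.1).

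### B.1. Proof to Theorem 3.6(c)

We take $\|z_t\|=1$, since the quantizer can absorb the norm. Set
$$\lambda=\frac{b\sqrt\kappa}{2600},\qquad M=\Big\lfloor\log_4\frac1{11\epsilon}\Big\rfloor,\qquad N=\Big\lfloor\frac{d\,e^{\lambda^2/4}}{20}\Big\rfloor.$$
The hypotheses ensure that $\lambda\ge1$, that $\kappa$ and $d$ are large, and that $\ell/6\le M\le\ell$. It suffices to rule out protocols with $T=MN$ steps, since $T\ge d\ell e^{b^2\kappa/C}$ when $b^2\kappa$ is large.

**The instance.** Draw independent vectors $v_i\sim\mathcal N(0,\sigma_i^2I)$ with $\sigma_i=4^{-i}/\sqrt d$, and put $w^*=\sum_{i=1}^Mv_i$. Let $B=\lceil10d/\kappa\rceil$, so that $4\le B\le11d/\kappa\le d$. For each honest client, draw an independent standard Gaussian $B\times d$ matrix $A_k$ and define
$$\mathcal L_k(w)=\tfrac12(w-w^*)^\top H_k(w-w^*),\qquad H_k=I+A_k^\top A_k/B.$$
If $\|A_k\|>3\sqrt d$, replace $H_k$ by $I$. By (F1), this has probability at most $e^{-d/2}$. We always have $I\preceq H_k\preceq\kappa I$.

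Markov's inequality gives $\Pr(\|w^*\|>1)\le1/15$. Since $nB\ge25d$, applying (F1) to the stacked matrices gives $\bar H\preceq3I$, except with probability $e^{-d/2}$. The instance therefore has all the required properties with probability at least $0.9$.

For a unit vector $z$ and any $x$, write $a=\langle z,x\rangle$ and $s=\|x-az\|$. Before the replacement, $\langle z,H_kx\rangle$ has the distribution of
$$a(1+Q)+s\sqrt{Q/B}\,G,$$
where $Q\sim\chi_B^2/B$ and $G\sim\mathcal N(0,1)$ are independent. Let $F_\phi(a,s)$ be the expectation of $\phi$ at this random variable.

**Lemma B.1 (Insensitivity of a Vote).** For every quantizer $\phi$ and all $s,\hat s>0$,
$$|F_\phi(a,s)-F_\phi(\hat a,\hat s)|\le|\log(s/\hat s)|+2\sqrt B\,|a-\hat a|/\hat s.$$

*Proof.* Differentiate the Gaussian density. The derivative of $\mathbb E\phi(\theta+\sigma G)$ in $\log\sigma$ is at most $\mathbb E|G^2-1|\le1$ in absolute value. Its derivative in $\theta$ is at most $\sqrt{2/\pi}/\sigma$ in absolute value. Condition on $Q$, change $s$ to $\hat s$, and then change $a$ to $\hat a$. Finally, use
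$$\mathbb E\big[Q^{-1/2}+Q^{1/2}\big]\le\sqrt{B/(B-2)}+1\le1+\sqrt2.\qquad\square$$

**The ideal run.** Divide the steps into $M$ phases of length $N$. We maintain a record that initially contains only auxiliary coins, including those of the PS. In phase $j$, it also contains $v_1,\dots,v_{j-1}$. A step $t$ of that phase proceeds as follows.

1. For each $i\ge j$, let $\bar v_i$ be the conditional mean of $v_i$ given the record. Add to the record the integer $\xi_{t,i}$ nearest to
$$\frac{\langle z_t,v_i-\bar v_i\rangle}{2^{i-j+1}\lambda\sigma_i}.$$
2. Let $(a_t,s_t)$ be the pair $(a,s)$ for $z=z_t$ and $x=w_t-w^*$. Let $(\hat a_t,\hat s_t)$ be its conditional mean given the updated record.
3. Give the PS a reply that depends only on its query, on $(\hat a_t,\hat s_t)$, and on the auxiliary coins.

The record determines every query, and each $\xi_{t,i}$ restricts only $v_i$, to a slab. Consequently, given the record in phase $j$, the vectors $v_j,\dots,v_M$ are independent. Each $v_i$ has its Gaussian prior conditioned on a convex set, whose prior measure we denote by $Z_i$.

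The slab for $v_i$ has width $2^{1-(i-j)}\lambda\sigma_j$. Summing these widths gives
$$|a_t-\hat a_t|\le4\lambda\sigma_j.\tag{1}$$

**Lemma B.2 (The Ideal Run Hides the Minimizer).** With probability at least $0.99$, the output of the PS is farther than $\epsilon$ from $w^*$, and for every $t\le T$ and every quantizer $\phi$,
$$\big|\mathbb E_H\,\phi(\langle z_t,H(w_t-w^*)\rangle)-F_\phi(\hat a_t,\hat s_t)\big|\le3b/8.\tag{2}$$
Here $H$ is an independent copy of $H_k$.

*Proof.* Fix $i$ and consider a step in phase $j=i-h$, where $h\ge0$. Let $\pi$ be the conditional distribution of $\xi_{t,i}$ before that step. By (F2),
$$\pi(\nu)\le\exp\big(-(2|\nu|-1)^24^h\lambda^2/2\big)\qquad(\nu\ne0).$$
The step multiplies $Z_i$ by $\pi(\xi_{t,i})$. In conditional expectation, it therefore multiplies $Z_i^{-1/2}$ by
$$\sum_\nu\sqrt{\pi(\nu)}\le1+3e^{-4^h\lambda^2/4}.$$
At the end of phase $i$, this yields
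$$\mathbb EZ_i^{-1/2}\le\exp\Big(3N\sum_{h\ge0}e^{-4^h\lambda^2/4}\Big)\le\exp\big(5Ne^{-\lambda^2/4}\big)\le e^{d/4}.$$
Each $Z_i$ is nonincreasing. By Markov's inequality, except with probability $Me^{-d/4}$, we have $Z_j\ge e^{-d}$ throughout phase $j$, for every $j$.

Condition on an updated record in phase $j$ with $Z_j\ge e^{-d}$. The density of $v_j$ is at most $e^d$ times its prior density. A standard Gaussian in $\mathbb R^{d-1}$ gives any ball of radius $\sqrt{d-1}/10$ mass at most $(\sqrt e/10)^{d-1}$, by multiplying the volume by the maximum density. Condition also on the other $v_i$ and project onto $z_t^\perp$. For large $d$, this gives
$$\Pr(s_t\le4^{-j}/11\mid\text{record})\le e^d(\sqrt e/10)^{d-1}\le2^{-d}.\tag{3}$$
In particular, $\hat s_t\ge4^{-j}/12$. The same argument applies to the final output. Since $\epsilon\le4^{-M}/11$, the output is within $\epsilon$ of $w^*$ with conditional probability at most $2^{-d}$.

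As a function of $(v_i/\sigma_i)_{i\ge j}$, the variable $s_t$ is $\sqrt2\sigma_j$-Lipschitz. By (F2), $|s_t-\hat s_t|\le b\hat s_t/16$, except with conditional probability $2e^{-b^2d/C}$. In that case $|\log(s_t/\hat s_t)|\le b/8$. Also, (1) gives
$$2\sqrt B\,|a_t-\hat a_t|/\hat s_t\le96\lambda\sqrt{11/\kappa}\le b/8.$$
Replacing large matrices by $I$ changes an expected vote by at most $2e^{-d/2}\le b/8$. Lemma B.1 now gives (2).

The total failure probability is at most $Me^{-d/4}+2^{-d}+2Te^{-b^2d/C}$. This is below $0.01$, because $\log T\le\log(d\ell)+b^2\kappa$ whereas $b^2d\ge C_0b^2\kappa\log(d\ell)$. $\square$

**The attack.** Write $\hat F_{t,k}=F_{\phi_{t,k}}(\hat a_t,\hat s_t)$. Let the ideal reply $\hat S_t$ be the integer with the parity of $K$ nearest to $\sum_{k\text{ honest}}\hat F_{t,k}$.

This ideal run is independent of the matrices $H_k$ and the clients' coins. Evaluate the honest votes on its queries. Conditional on the ideal run, the votes at any one step are independent. Their sum is therefore within $f/4$ of its mean, except with probability $2e^{-b^2K/32}$. By Assumption 3.5, this holds at all $T$ steps with probability at least $0.99$.

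When (2) also holds, the honest sum differs from $\hat S_t$ by at most
$$f/4+3f/8+1\le f.$$
The difference has the parity of $f$, so it is a sum of $f$ bits.

The attackers know the $v_i$ and maintain the slabs using the announced queries. They send these $f$ bits whenever possible. By induction, on the events above, the real run equals the ideal run. The PS thus succeeds with probability at most $0.02$ over the random instance. A correct protocol would succeed with probability at least $0.9\cdot2/3$, a contradiction. $\square$

### B.2. Proof to Theorem 3.8

Use the same $w^*$, and draw a fresh copy of $H$ for every client and step. By rotation invariance, $\mathbb EH$ is a multiple of $I$. In the ideal run, let the reply consist of $K$ independent bits with means $(1-b)\hat F_{t,k}$. Lemma B.2 applies, since its proof imposes no condition on $K$.

In the real run, let $F_{t,k}$ be the expected honest vote given $w^*$ and the query. A Byzantine client sends a bit with mean
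$$(1-b)(\hat F_{t,k}-F_{t,k})/b.$$
This lies in $[-1,1]$ whenever (2) holds. Given the history and all the $v_i$, the observed bits are then independent with means $(1-b)\hat F_{t,k}$. The two runs can therefore be coupled until (2) first fails. The PS succeeds with probability at most $0.01$, whereas $\|w^*\|\le1$ with probability at least $14/15$. $\square$

### B.3. Moves and Selection

From now on, all quantizers are $\operatorname{Sign}$, with $\operatorname{Sign}(0)=1$. Put $\gamma=\kappa^{-1/2}$. At a point $w\ne w^*$, write
$$e=\frac{w-w^*}{\|w-w^*\|},\qquad u_k=\frac{\nabla\mathcal L_k(w)}{\|\nabla\mathcal L_k(w)\|}.$$
Strong convexity and cocoercivity bound $\langle\nabla\mathcal L_k(w),w-w^*\rangle$ below by $\|w-w^*\|^2$ and by $\|\nabla\mathcal L_k(w)\|^2/\kappa$, respectively. Taking the geometric mean gives
$$\langle u_k,e\rangle\ge\gamma.\tag{4}$$

The PS keeps a point $w$ and a radius $R$. A *move* $(y,\alpha)$, where $\|y\|\le1$ and $0<\alpha\le1/2$, replaces them by $w-\alpha Ry$ and $R\sqrt{1-\alpha^2}$. The move is *valid* if $\langle y,w-w^*\rangle\ge\alpha\|w-w^*\|$. At $w=w^*$ every move is valid, so we analyze moves only at other points. If a rule below prescribes no legal move, the PS uses $y=0$.

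**Lemma B.3.** A valid move preserves the inequality $\|w-w^*\|\le R$.

*Proof.* For $D=\|w-w^*\|$, the new squared distance is at most $D^2-2\alpha^2RD+\alpha^2R^2$. This is convex in $D\in[0,R]$, and both endpoint values are at most $(1-\alpha^2)R^2$. $\square$

A *trial* makes moves until $R$ has decreased by a factor $18\kappa$. It *succeeds* if all its moves are valid.

> **Algorithm 1: Repeated trials with selection**
>
> Start with $w=0$ and $R=1$. While $R>\epsilon$:
> 1. Run $P$ trials from $(w,R)$ and collect their distinct endpoints.
> 2. For each pair $x,y$ of endpoints, query the point $(x+y)/2$ in direction $y-x$. Declare that $x$ beats $y$ if the tally is positive, and that $y$ beats $x$ otherwise.
> 3. Replace $w$ by an endpoint with the most wins, and halve $R$.

**Lemma B.4.** Let $b<1/2$. Suppose a trial takes at most $T_1$ steps, where $T_1\ge d$, and succeeds with probability at least $q$ given any history. Then Algorithm 1 with $P=\lceil C\log\ell/q\rceil$ succeeds with probability at least $2/3$ in $CT_1\ell\log\ell/q^2$ steps.

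*Proof.* Translate so that $w^*=0$. Suppose $\|y\|>3\sqrt\kappa\|x\|$. By (4), every honest unit gradient $u$ at the midpoint satisfies
$$\langle u,y-x\rangle\ge\gamma\|x+y\|-2\|x\|>0.$$
The honest majority therefore makes $x$ beat $y$, in either order of comparison. Thus a winner is never more than $3\sqrt\kappa$ times as far from $w^*$ as the loser.

A vertex with the most wins in a tournament reaches every other vertex by a path of length at most two (Landau, 1953). The selected point is consequently at most $9\kappa$ times as far from $w^*$ as the best endpoint. If any trial succeeds, it is within $R/2$.

There are $\mathcal O(\ell)$ iterations, and all trials in a given iteration fail with probability at most $e^{-Pq}$. Each iteration costs at most $PT_1+P^2$ steps. A union bound and the inequality $\log\ell\le d\le T_1$ complete the proof. $\square$

### B.4. Proof to Theorem 3.6(a) and Proposition 3.7

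For a list $u=(u_1,\dots,u_n)$ of unit vectors, define $V_u(z)=\frac1n\sum_k\operatorname{Sign}\langle z,u_k\rangle$.

At $w$, query $d$ independent standard Gaussian directions and set
$$y=\frac1{3dK}\sum_{i=1}^dS_iz_i.$$
By (F1), $\|y\|\le1$, except with probability $e^{-d/2}$. Under any attack,
$$\frac{S_i}K\langle z_i,e\rangle\ge X_i:=(1-b)V_u(z_i)\langle z_i,e\rangle-b|\langle z_i,e\rangle|.$$
The $X_i$ are independent and sub-Gaussian, since $|X_i|\le|\langle z_i,e\rangle|$. For $b\le\gamma/4$, (4) gives
$$\mathbb EX_i\ge\sqrt{2/\pi}\,\big((1-b)\gamma-b\big)\ge0.39\gamma.$$
Hence $(y,\gamma/10)$ is a valid move, except with probability $2e^{-d/(C\kappa)}$. After $\mathcal O(\kappa\ell)$ moves we have $R\le\epsilon$. Assumption 3.5 and a union bound prove part (a).

For Proposition 3.7, a trial picks one client uniformly and applies this rule to that client's bits alone, as if $K=1$ and $b=0$. It takes $\mathcal O(d\kappa\log(2\kappa))$ steps. The client is honest with probability above $1/2$, so the trial succeeds with probability at least $1/3$. Apply Lemma B.4. $\square$

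### B.5. Proof to Theorem 3.6(b)

Before each move, the PS queries $N$ independent standard Gaussian directions at $w$, with $N$ specified below. Call a list $u'$ of $n$ unit vectors *consistent* if $|nV_{u'}(z_i)-S_i|\le f$ for all $i$. The true list is consistent, and any two consistent lists satisfy
$$|V_{u'}(z_i)-V_{u''}(z_i)|\le\frac{2b}{1-b}\quad\text{for all }i.\tag{5}$$
All moves will have $\alpha\ge\gamma/4$, so a trial has at most $M=\lceil32\kappa\log(18\kappa)\rceil$ moves. We give two kinds of trial.

#### B.5.1. A Trial for Every $b\le0.49$

A *hypothesis* is a pair $(e',u')$, where $e'$ is a unit vector, $u'$ is consistent, and $\langle u'_k,e'\rangle\ge\gamma$ for all $k$. It *covers* a hypothesis $(e'',u'')$ if $\langle u'_k,e''\rangle\ge\gamma/2$ for at least $n/400$ indices $k$. Every hypothesis covers itself.

**Lemma B.5.** For $N=\lceil de^{C\kappa}\rceil$, the following holds with probability at least $1/2$: of any two hypotheses, at least one covers the other.

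*Proof.* Let $p_0=\Pr(G\ge16/\gamma)\ge e^{-C\kappa}$. By (F3) and Markov's inequality, with probability at least $1/2$ every intersection of at most two halfspaces has empirical measure within $p_0/1000$ of its Gaussian measure. Assume this event.

Suppose neither $(e',u')$ nor $(e'',u'')$ covers the other. Then $e'\ne e''$, and we put $y=(e'-e'')/\|e'-e''\|$. Apart from at most $n/400$ indices in each list,
$$\langle u'_k,y\rangle\ge\gamma/4,\qquad\langle u''_k,y\rangle\le-\gamma/4.$$

Let $A=\{z:\langle z,y\rangle\ge16/\gamma\}$. For a nonexceptional index, the conditional probability given $z\in A$ that $\langle z,u'_k\rangle<0$ is at most $\Pr(G>4)<1/1000$. Its empirical conditional frequency is therefore at most $1/400$.

Over the samples in $A$, the average of $V_{u'}$ is thus at least $0.99$. Similarly, the average of $V_{u''}$ is at most $-0.99$. This contradicts (5), whose right side is below $1.93$. $\square$

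Choose finitely many hypotheses whose vectors $e'$ form a $\gamma/4$-net of all vectors occurring as $e'$ in a hypothesis. On this finite set, consider the zero-sum game with payoff
$$1\{h'\text{ covers }h\}-1\{h\text{ covers }h'\}.$$
As in the tournament game of Fisher and Ryan (1992), skew symmetry makes its value zero. On the event of Lemma B.5, the two indicators sum to at least one. An optimal mixed strategy therefore covers every member with probability at least $1/2$.

Draw $(e',u')$ from this strategy, draw $k$ uniformly, and make the move $(u'_k,\gamma/4)$. The true pair $(e,u)$ is a hypothesis, so some net vector is within $\gamma/4$ of $e$. The move is thus valid with probability at least $\frac12\cdot\frac12\cdot\frac1{400}$.

A trial succeeds with probability at least $1600^{-M}$. Lemma B.4 gives
$$T^*\le d\ell\log\ell\cdot e^{C\kappa\log(2\kappa)}.\tag{6}$$

#### B.5.2. A Faster Trial for Small $b$

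Set
$$m=\lceil\log_2(10/\gamma)\rceil,\qquad x=\frac{400b\sqrt m}{\gamma},\qquad\rho_0=\frac1{x\sqrt m}.$$
Note that $m=\Theta(\log(2\kappa))$. If $mx\gamma>1$, then $b^2m^3>400^{-2}$, and (6) already proves part (b). We may therefore assume $mx\gamma\le1$. Together with $b\ge\gamma/4$, this gives $\gamma\le\rho_0\le1/2$.

Let $\psi(y)=\mathbb E\operatorname{Sign}(y+G)$. Using the coefficients of the classical central-difference formula, define
$$\omega_j=2(-1)^{j+1}\frac{\binom{2m}{m+j}}{\binom{2m}m},\qquad\Lambda(\rho)=\sum_{j=1}^m\omega_j\frac{\psi(jx\rho)}{jx}.$$

**Lemma B.6 (A Nearly Linear Test).** For $|\rho|\le1$:

1. $|\Lambda(\rho)-\sqrt{2/\pi}\,\rho|\le3m$.
2. If $|\rho|\le\rho_0$, then $|\Lambda(\rho)-\sqrt{2/\pi}\,\rho|\le\gamma/10$.
3. If $\rho\ge\gamma$, then $\Lambda(\rho)\ge0.68\gamma$.

*Proof.* The first claim follows from $|\omega_j|\le2$ and $|\psi(y)|\le|y|$.

The binomial theorem gives
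$$1-\sum_{j=1}^m\omega_j\cos(j\theta)=\frac{(2\sin(\theta/2))^{2m}}{\binom{2m}m}.\tag{7}$$
Since $\psi'(y)=\sqrt{2/\pi}\,\mathbb E\cos(yG)$, for $|\rho|\le\rho_0$ we obtain
$$\big|\Lambda'(\rho)-\sqrt{2/\pi}\big|\le\frac{\mathbb E(x\rho G)^{2m}}{\binom{2m}m}=\frac{(x\rho)^{2m}m!}{2^m}\le2^{-m}\le\frac\gamma{10}.$$
Integrating from zero proves the second claim.

The $\omega_j$ alternate in sign, begin with a positive term, and decrease in magnitude. Their partial sums are therefore nonnegative, and their total is $1$ by (7). For $\rho\ge\gamma$, concavity of $\psi$ on $[0,\infty)$ makes $\psi(jx\rho)/(jx)$ nonincreasing in $j$. Summation by parts and $mx\gamma\le1$ give
$$\Lambda(\rho)\ge\frac{\psi(mx\rho)}{mx}\ge\frac{\psi(mx\gamma)}{mx}\ge\psi(1)\gamma\ge0.68\gamma.\qquad\square$$

**Lemma B.7 (Descent or a Long Jump).** Let $N=\lceil Cd\,m^2M^2b^{-2}e^{m^2x^2}\rceil$. With probability at least $1-1/M$, every consistent list $u'$ satisfies one of the following:

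1. Its mean $\bar u'$ has $\langle\bar u',e\rangle\ge\gamma/4$.
2. At least a fraction $\gamma/(30m)$ of its members have $|\langle u'_k,e\rangle|>\rho_0$.

*Proof.* Let $P$ be the standard Gaussian measure. For $j\le m$, let
$$W_j(z)=\exp\big(jx\langle z,e\rangle-j^2x^2/2\big).$$
These weights are used only in the analysis. Weighting by $W_j$ shifts the Gaussian by $jxe$, so
$$P(W_jV_{u'})=\frac1n\sum_k\psi(jx\langle u'_k,e\rangle).$$

We have $\|W_j\|_{L^2(P)}=e^{j^2x^2/2}$. By (F3), Markov's inequality and a union bound, with probability at least $1-1/M$ the supremum in (F3) is at most $b/3$ for every $W_j$. On this event, $P_NW_j\le2$ and $|(P_N-P)(W_jV_{u'})|\le b$ for every list $u'$.

The right side of (5) is at most $4b$. For a consistent $u'$ and the true list $u$, it follows that
$$|P(W_jV_{u'})-P(W_jV_u)|\le2b+2\cdot4b=10b.$$
Combine these inequalities with weights $\omega_j/(jx)$. The total error is at most
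$$\frac{20b}x\sum_{j\le m}\frac1j\le\frac{40b\sqrt m}x=\frac\gamma{10}.$$
By (4) and the third claim of Lemma B.6,
$$\frac1n\sum_k\Lambda(\langle u'_k,e\rangle)\ge0.58\gamma.$$
If the second alternative fails, the other two claims of that lemma yield
$$\sqrt{2/\pi}\,\langle\bar u',e\rangle\ge0.58\gamma-\frac\gamma{10}-3m\cdot\frac\gamma{30m}=0.38\gamma.$$
This implies the first alternative. $\square$

The PS chooses any consistent list $u'$. With probability $1-1/M$, it makes the move $(\bar u',\gamma/4)$. Otherwise it makes a *jump* $(\pm u'_k,\rho_0)$, with the index and sign chosen uniformly. Each jump multiplies $R$ by at most $e^{-\rho_0^2/2}$, so a trial contains at most
$$J=\lceil2\rho_0^{-2}\log(18\kappa)\rceil=\mathcal O(b^2\kappa m^3)$$
jumps.

Under the first alternative of Lemma B.7, the PS makes a valid ordinary move with probability $1-1/M$. Under the second, it makes a valid jump with probability at least $q_0=\gamma/(60mM)$. The PS draws these coins after receiving the tallies, so both bounds hold against adaptive attackers.

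By induction on $M'$, if at most $M'$ moves and $J'$ jumps can remain, all remaining moves are valid with probability at least $(1-1/M)^{2M'}q_0^{J'}$. Since $\log(1/q_0)=\mathcal O(m)$, a trial succeeds with probability at least
$$q_0^J/16\ge\exp(-Cb^2\kappa m^4).$$
It uses at most $MN\le d\exp(Cb^2\kappa m^3)$ steps, where $b^2\kappa\ge1/16$ absorbs the polynomial factors. Lemma B.4, together with (6), proves part (b). $\square$
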